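# Model-Free Event-Triggered Output Synchronization of Heterogeneous Minimum-Phase Nonlinear Multi-Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs one event-triggered controller that synchronizes the outputs of every network in a class of heterogeneous lower triangular nonlinear agents. The agents are minimum phase, their steady states admit linear generators, and the fixed directed graph has a spanning tree. Each agent knows only the neutrally stable synchronization pattern and its own relative degree, and it measures exactly its states outside the zero dynamics. The nonlinearities, bounds on them, the control directions, the orders of the internal models and the graph are all unknown. First, a self-triggered protocol brings linear reference models to consensus. Second, a funnel controller with self-enlarging internal models solves the perturbed output regulation problem with any prescribed asymptotic gain. From every initial state, the outputs synchronize exponentially, the states and inputs stay bounded, and all inter-event times have a positive lower bound. The rate and the lower bound depend on the solution.

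**Index Terms.** Event-triggered control, multi-agent systems, output regulation, nonlinear systems, funnel control, Zeno behavior

## I. Introduction

An event-triggered synchronization scheme should remove the steady-state error while keeping its events apart. Khan, Chen and Yan [1] pursued both goals for heterogeneous lower triangular agents through the two-step framework of [2]. Linear reference models are brought to consensus, and each agent is regulated to its own reference model.

Their design uses spectral data of a strongly connected graph, a compact set containing the uncertain parameters, bounds on the nonlinearities, the control directions and a steady-state generator for each agent. We show that none of this information is needed. Under weaker structural assumptions, a single controller works for all plants of a given relative degree and gives exponential convergence. The two steps relate to earlier work as follows.

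*Problem 1 – Event-Triggered Reference Model Consensus*

In [1], events are separated by a timer computed from the Laplacian. Adaptive protocols that avoid global information are known for undirected graphs [3], and for directed graphs with discrete communication and control updates [4]. We keep the static sampled feedback of [1], use Tuna's gain for neutrally stable systems [5], and let each agent tune its own timer. Adaptation of a sampling period is an established idea for single systems [6]. The resulting protocol needs only a spanning tree and dispenses with the additional broadcasts of [1]. This is the easier step.

*Problem 2 – Event-Triggered Perturbed Output Regulation*

Liu and Huang obtained practical event-triggered regulation for classes of nonlinear systems [7], [8]. Exact regulation is the subject of [1, Theorem IV.1]. Its trigger, however, can produce infinitely many events in finite time, as Section V shows. A different trigger with a positive minimum inter-event time is given in [9] for stabilizing lower triangular systems with known bounds. An adaptive event-triggered regulator without parameter bounds is available for linear agents [10]. Continuous-time nonlinear designs cover an unknown high-frequency gain sign and an unknown exosystem [11], nonadaptive learning [12], and prescribed performance in networks of relative degree one [13]. These nonlinear designs choose their gains or gain functions from information about the plant.

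Funnel and prescribed performance control need no such information [14]–[16], and an event-triggered funnel controller has recently appeared [17]. These methods keep the error inside a given boundary. In continuous time, asymptotic tracking has been obtained with shrinking funnels [16], [18], and with a known internal model for linear plants [19], [20].

Our main contribution, Theorem 4.1, gives exact exponential regulation and a positive minimum inter-event time when the nonlinearities, the control directions and the internal model order are all unknown. To our knowledge this has not been obtained before, even for one agent.

Several ingredients are borrowed:

- the recursive funnel structure from [15];
- the sign-changing gain from [16], [21];
- the compensators and the associated change of coordinates from [1], [22];
- the search through a list of candidate controllers from [23], [24];
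- the exponentially decaying trigger threshold from [25], and its dilation from zooming quantizers [26].

Exosystems of uncertain order were treated for linear plants in [27]. What we add is a rule that enlarges the internal models and provably stops, together with a feedback from the observed inter-event times to the contraction rate of the funnel.

Section II formulates the two problems and states the synchronization theorem. Sections III and IV solve them. Section V gives examples, and Section VI concludes.

## II. Problem Formulation

For $i=1,\dots,N$, consider the agent

$$
\begin{aligned}
\dot z_i&=f_{i0}(z_i,x_{i1}),\\
\dot x_{ij}&=f_{ij}(z_i,x_{i1},\dots,x_{ij})+b_{ij}(z_i,x_{i1},\dots,x_{ij})\,x_{i,j+1},\quad j=1,\dots,r_i,\\
y_i&=x_{i1},\qquad x_{i,r_i+1}=u_i .
\end{aligned}\tag{1}
$$

The scalars $x_{i1},\dots,x_{ir_i}$ are measured. The vector $z_i$ is unmeasured and has unknown dimension. The functions $f_{ij}$ and $b_{ij}$ are $C^1$ and unknown, so constant uncertain parameters are absorbed into them.

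The pattern is specified by $A\in\mathbb R^{q\times q}$ and a $C^1$ function $c:\mathbb R^q\to\mathbb R$. The agents *synchronize exponentially* if there are $v_\infty\in\mathbb R^q$ and $C,\delta>0$ with

$$
|y_i(t)-c(e^{At}v_\infty)|\le Ce^{-\delta t},\qquad t\ge0,\quad i=1,\dots,N.\tag{2}
$$

The network is a fixed digraph $\mathcal G$ with Laplacian $\mathcal L$ and weights $a_{ij}\ge0$, where $a_{ij}>0$ means that information flows from $j$ to $i$. Agent $i$ runs a reference model and samples a relative measurement:

$$
\dot v_i=Av_i+B\mu_i,\qquad p_i=\sum_j a_{ij}(v_j-v_i).\tag{3}
$$

Here $B\in\mathbb R^q$ is a common design choice. A sequence of event times $0=t_0<t_1<\cdots$ is *separated* if it is finite or $\inf_k(t_{k+1}-t_k)>0$. Separation excludes Zeno behavior.

**Problem 1 – Event-Triggered Reference Model Consensus.** Find a gain $K$ and local rules producing separated sequences $t^{\rm c}_{ik}$ such that, under

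$$
\mu_i(t)=Kp_i(t^{\rm c}_{ik}),\qquad t\in[t^{\rm c}_{ik},t^{\rm c}_{i,k+1}),\tag{4}
$$

all $\mu_i(t)$ and $v_i(t)-e^{At}v_\infty$ decay exponentially, for some $v_\infty$.

**Problem 2 – Event-Triggered Perturbed Output Regulation.** Given $\gamma>0$, find a sensor compensator driven by $(x_{i1},\dots,x_{ir_i},v_i,\mu_i)$, a rule producing transmission times $t^{\rm r}_{ik}$, and an actuator compensator that generates $u_i$ from the transmitted data. Whenever $\mu_i$ and $v_i$ are bounded, the transmission times must be separated and the states and input must be bounded. In addition, $e_i=y_i-c(v_i)$ must satisfy

$$
|e_i(t)|\le\max\Big\{Ce^{-\delta t},\ \gamma\sup_{0\le\tau\le t}e^{-\delta(t-\tau)}|\mu_i(\tau)|\Big\}\tag{5}
$$

for some $C,\delta>0$ that may depend on the solution.

Inequality (5) implies $\limsup|e_i|\le\gamma\limsup|\mu_i|$. This is the regulation property required in [1], now with a prescribed linear gain.

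**Theorem 2.1.** *Suppose that the pattern is neutrally stable and the graph has a spanning tree, as specified in Assumptions 1–2. Suppose that each agent satisfies Assumptions 3–6: its control coefficients do not vanish, its regulator equations have a solution with linear generators, and it is minimum phase. Apply the controllers of Theorems 3.1 and 4.1, which are designed from $(A,B,c,r_i)$ alone. Then, for all initial states of (1) and (3):*

1. *the solution exists for all $t\ge0$, and all states and inputs are bounded;*
2. *the dimension of each controller changes only finitely often;*
3. *all sequences $t^{\rm c}_{ik}$ and $t^{\rm r}_{ik}$ are separated;*
4. *the agents synchronize exponentially.*

*Proof.* The reference models do not depend on the plants. By Theorem 3.1, the times $t^{\rm c}_{ik}$ are separated, and $\mu_i$ and $v_i-e^{At}v_\infty$ decay exponentially. In particular, $v_i$ is bounded and $\mu_i$ is bounded, right-continuous and piecewise constant. Theorem 4.1 then gives the rest of statements 1–3 and the exponential decay of $e_i$. Since $c$ is Lipschitz on bounded sets, (2) follows. ∎

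**Remark 2.1.** The rate and the inter-event bounds depend on the solution. We do not claim that they, or the state bounds, are uniform over compact sets of initial states. In contrast, the consensus timer of [1] is explicit. If the graph is strongly connected and its spectral data are known, that timer can be retained, since the proof above accepts any solution of Problem 1.

## III. Problem 1 – Event-Triggered Reference Model Consensus

We need two assumptions and one lemma.

**Assumption 1.** The matrix $A$ has only simple eigenvalues, all on the imaginary axis, and $(A,B)$ is stabilizable.

**Assumption 2.** The graph $\mathcal G$ has a root, that is, a vertex from which every vertex can be reached.

Choose $P>0$ with $PA+A^{\rm T}P=0$, and let $K=B^{\rm T}P$. For a vertex set $\mathcal I$, a subscript $\mathcal I$ denotes the corresponding subvector or principal submatrix.

**Lemma 3.1.** *Under Assumptions 1–2, for each nonempty $\mathcal I$ there is a Hurwitz matrix $F$ such that*

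$$
(I\otimes A-\mathcal L_{\mathcal I}\otimes BK)\,p_{\mathcal I}=Fp_{\mathcal I}\quad\text{for every }p=-(\mathcal L\otimes I)v .
$$

*Proof.* We first recall why $A-\lambda BK$ is Hurwitz when $\operatorname{Re}\lambda>0$ [5]. If $(A-\lambda BK)x=sx$ with $x\neq0$, then

$$
(\operatorname{Re}s)\,x^*Px=-(\operatorname{Re}\lambda)|B^{\rm T}Px|^2 .
$$

If $\operatorname{Re}s=0$, then $B^{\rm T}Px=0$ and $Ax=sx$. Thus $x^*P$ is a left eigenvector of $A$ that annihilates $B$, contrary to Assumption 1.

By Gershgorin's theorem, every nonzero eigenvalue of $\mathcal L_{\mathcal I}$ has positive real part. If $\mathcal I$ omits a root, then $\mathcal L_{\mathcal I}$ is nonsingular. Indeed, extend a null vector by zero. A nonzero entry of maximal modulus would propagate to all in-neighbors, and hence to the omitted root. In this case take $F=I\otimes A-\mathcal L_{\mathcal I}\otimes BK$.

Otherwise $\mathcal I$ contains the set $\mathcal R$ of roots, which is strongly connected and has no incoming edge. Then $\mathcal L_{\mathcal I}$ is block triangular with diagonal blocks $\mathcal L_{\mathcal R}$ and $\mathcal L_{\mathcal I\setminus\mathcal R}$, so its zero eigenvalue is simple. The left null vector $\mathbf r$ of $\mathcal L$, normalized by $\mathbf r^{\rm T}\mathbf 1=1$, is supported on $\mathcal R$. Adding $\mathbf 1\mathbf r_{\mathcal I}^{\rm T}$ to $\mathcal L_{\mathcal I}$ moves the zero eigenvalue to $1$ and preserves the others. Since $(\mathbf r_{\mathcal I}^{\rm T}\otimes I)p_{\mathcal I}=0$, we can take $F=I\otimes A-(\mathcal L_{\mathcal I}+\mathbf 1\mathbf r_{\mathcal I}^{\rm T})\otimes BK$. ∎

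**Theorem 3.1.** *Under Assumptions 1–2, let each agent choose any $\tau_i>0$, set $m_{i,-1}=1$, and use*

$$
m_{ik}=\begin{cases}m_{i,k-1}+1,&\|p_i(t^{\rm c}_{ik})\|>m_{i,k-1}\exp(-t^{\rm c}_{ik}/m_{i,k-1}),\\ m_{i,k-1},&\text{otherwise},\end{cases}
\qquad t^{\rm c}_{i,k+1}=t^{\rm c}_{ik}+\frac{\tau_i}{m_{ik}} .\tag{6}
$$

*Then (4) solves Problem 1.*

*Proof.* Since $m_{ik}\le k+2$, we have $t^{\rm c}_{ik}\to\infty$, so the solution is global. Let $\mathcal I$ be the set of agents whose counters are unbounded. For $i\notin\mathcal I$, the test in (6) eventually always fails, and hence $p_i(t^{\rm c}_{ik})$ and $\mu_i$ decay exponentially.

Suppose $\mathcal I\neq\emptyset$. Put $\epsilon_i(t)=p_i(t^{\rm c}_{ik})-p_i(t)$ on $[t^{\rm c}_{ik},t^{\rm c}_{i,k+1})$. Lemma 3.1 gives

$$
\dot p_{\mathcal I}=Fp_{\mathcal I}-(\mathcal L_{\mathcal I}\otimes BK)\epsilon_{\mathcal I}+d,
$$

where $d$ is linear in the $\mu_i$ with $i\notin\mathcal I$. Choose $\delta>0$ with $\|d(t)\|\le Ce^{-\delta t}$ and $\|e^{Ft}\|\le Ce^{-2\delta t}$. Define $\Pi(t)=\sup_{s\le t}e^{\delta s}\|p_{\mathcal I}(s)\|$. The sampling intervals are bounded, so

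$$
\|\dot p_{\mathcal I}(t)\|\le Ce^{-\delta t}(1+\Pi(t)).
$$

For each $h\in(0,1]$ there is a time $T_h$ after which the sample held by each agent in $\mathcal I$ is at most $h$ old. For $t\ge T_h$, integration gives $\|\epsilon_{\mathcal I}(t)\|\le Che^{-\delta t}(1+\Pi(t))$. Variation of constants then gives

$$
\Pi(t)\le C(1+\Pi(T_h))+Ch(1+\Pi(t)),
$$

with $C$ independent of $h$. Taking $Ch\le1/2$ shows that $\Pi$ is bounded. A counter in $\mathcal I$ therefore stops once it exceeds $\max\{\sup\Pi,1/\delta\}$, a contradiction.

Thus all counters are bounded, the sampling times are separated, and all $\mu_i$ decay exponentially. Put $\zeta_i=v_i(0)+\int_0^\infty e^{-As}B\mu_i(s)\,ds$. Since $e^{At}$ is bounded on $\mathbb R$, the difference $v_i-e^{At}\zeta_i$ decays exponentially. Now $p_i(t^{\rm c}_{ik})\to0$ implies $\sum_ja_{ij}(\zeta_j-\zeta_i)=0$ for every $i$. By Assumption 2, all $\zeta_i$ equal one vector $v_\infty$. ∎

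**Remark 3.1.** Rule (6) is self-triggered. An agent reads $p_i$ only at its own event times and needs nothing else from its neighbors.

## IV. Problem 2 – Event-Triggered Perturbed Output Regulation

This section concerns one agent, so we drop the index $i$ and write $t_k$ for $t^{\rm r}_{ik}$. For a function $g$ of $v$, let $Dg=(\partial g/\partial v)Av$.

**Assumption 3.** None of the functions $b_1,\dots,b_r$ has a zero.

**Assumption 4.** There are $C^1$ functions $\mathbf z,\mathbf x_1,\dots,\mathbf x_{r+1}$ on $\mathbb R^q$ with $\mathbf x_1=c$ and, for $j=1,\dots,r$,

$$
D\mathbf z=f_0(\mathbf z,\mathbf x_1),\qquad D\mathbf x_j=f_j(\mathbf z,\mathbf x_1,\dots,\mathbf x_j)+b_j(\mathbf z,\mathbf x_1,\dots,\mathbf x_j)\,\mathbf x_{j+1}.
$$

**Assumption 5.** For $j=1,\dots,r$, there are a $C^1$ vector function $\vartheta_j$ and matrices $\Phi_j,\Psi_j$ with $D\vartheta_j=\Phi_j\vartheta_j$ and $\mathbf x_{j+1}=\Psi_j\vartheta_j$.

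**Assumption 6.** Let $\bar f_0(z_0,e,v)=f_0(\mathbf z(v)+z_0,c(v)+e)-f_0(\mathbf z(v),c(v))$. For each compact $\mathbb V\subset\mathbb R^q$ there are a positive definite quadratic form $V_0$ and functions $\alpha_0\in\mathcal K_\infty$, $\sigma_0\in\mathcal K$ such that

$$
\frac{\partial V_0}{\partial z_0}\bar f_0(z_0,e,v)\le-\alpha_0(\|z_0\|)+\sigma_0(|e|)\quad\text{for all }z_0,\ e\text{ and }v\in\mathbb V,
$$

and the ratios $s^2/\alpha_0(s)$ and $\sigma_0(s)/s^2$ stay bounded as $s\to0^+$.

These conditions follow from the corresponding assumptions of [1], where the $b_j$ are positive constants. Only the existence of the objects in them is used. Apart from $c$, none of them enters the controller.

We first build a list of internal models from $A$. Let $\Omega$ be the additive group generated by the imaginary parts of the eigenvalues of $A$. Since $\Omega$ is countable, we can choose distinct positive numbers $\omega_1,\omega_2,\dots$ that include all its positive elements. For $n\ge1$, set

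$$
S_n=\operatorname{diag}(0,\omega_1J,\dots,\omega_nJ),\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad \Gamma_n=[\,1\mid 1\ \ 0\mid\cdots\mid1\ \ 0\,].
$$

The pair $(\Gamma_n,S_n)$ is observable. Choose $N_n$ so that all eigenvalues of $M_n=S_n-N_n\Gamma_n$ equal $-3$, and choose $a_n\ge1$ with $\|e^{M_nt}\|\le a_ne^{-2t}$ for $t\ge0$. Put

$$
\Lambda_n=a_n\|\Gamma_n\|(1+\|M_n\|)(1+\|N_n\|)\ge1 .
$$

**Lemma 4.1.** *Under Assumptions 1, 4 and 5, there are $n^*$ and $C^1$ functions $\theta_1,\dots,\theta_r$ such that*

$$
D\theta_j=S_n\theta_j,\qquad \mathbf x_{j+1}=\Gamma_n\theta_j\tag{7}
$$

*for $n=n^*$. After padding $\theta_j$ with zeros, (7) holds for all $n\ge n^*$.*

*Proof.* The complex span of the components of $\vartheta_j$ is finite dimensional and invariant under the group $g\mapsto g(e^{At}\,\cdot)$. For large $R$, the supremum over $\{v^{\rm T}Pv\le R\}$ is a norm on this space, and the group preserves it. The generator is therefore diagonalizable with imaginary spectrum. Hence $\mathbf x_{j+1}$ is a finite sum of $C^1$ functions $g_\omega$ with $g_\omega(e^{At}v)=e^{\mathrm i\omega t}g_\omega(v)$ and $g_{-\omega}=\bar g_\omega$.

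Let $\omega\notin\Omega$. The mean $t^{-1}\int_0^te^{-\mathrm i\omega s}g(e^{As}v)\,ds$ tends to zero for every polynomial $g$. By uniform approximation, it does so for every continuous $g$. For $g=g_\omega$ the mean equals $g_\omega(v)$, so $g_\omega=0$.

Now let $\theta_j$ consist of $g_0$ followed by the pairs $(2\operatorname{Re}g_{\omega_l},2\operatorname{Im}g_{\omega_l})$, $l\le n^*$. Take $n^*$ large enough to include every frequency that occurs for any $j$. ∎

The design parameters are $\gamma>0$ and a continuous function $\lambda_0:[0,\infty)\to[0,1]$ that tends to zero. The choice $\lambda_0\equiv0$ is allowed. Each level $j=1,\dots,r$ of the controller has integers $n_j,\bar h_j$ and states $\eta_j\in\mathbb R^{2n_j+1}$, $\chi_j\in\mathbb R$. With $x_{r+1}=u$, the sensor and actuator compensators are

$$
\begin{aligned}
&\dot\eta_j=M_{n_j}\eta_j+N_{n_j}x_{j+1}\quad(1\le j\le r),\qquad u=\bar u+\Gamma_{n_r}\eta_r,\\
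&\bar x_1=e,\qquad \bar x_{j+1}=x_{j+1}-\Gamma_{n_j}\eta_j\quad(1\le j<r).
\end{aligned}\tag{8}
$$

Starting from $\kappa_0=0$, the sensor computes

$$
s_j=\bar x_j-\kappa_{j-1},\qquad h_j=\frac{s_j}{\rho-|s_j|},\qquad \kappa_j=\rho\,h_j\cos(\pi h_j)+\chi_j,\qquad\dot\chi_j=-\chi_j .\tag{9}
$$

The held input and the funnel width $\rho$ obey

$$
\bar u(t)=\kappa_r(t_k)\ \text{ on }[t_k,t_{k+1}),\qquad \dot\rho=-\lambda\rho,\qquad\lambda(t)=\max\{\lambda_0(t),\ell(t)\}.\tag{10}
$$

Here $\ell(t)$ is the smallest of the numbers $1/n_1(t),\dots,1/n_r(t)$ and the lengths of the transmission intervals completed by time $t$. Thus $\ell$ is nonincreasing and $0<\lambda\le1$.

Initially $n_j=1$, $\bar h_j=2$, $\eta_j=0$ and

$$
\rho=\rho_0:=1+2\max\{|e(0)|,|x_2(0)|,\dots,|x_r(0)|\}.
$$

The $\chi_j$ are initialized so that all $\kappa_j=0$, which gives $|h_j|<1$. At each instant the following rules are checked in order.

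- **Rule 1 (dilation).** If $\gamma|\mu|\ge5\rho$, reset $\rho$ to $\gamma|\mu|$. Reset $\chi_1,\dots,\chi_r$ so that $\kappa_1,\dots,\kappa_r$ keep their values.

- **Rule 2 (enlargement).** If $|h_j|=\bar h_j$, increase $n_j$ by one and append two zeros to $\eta_j$. Using the new $n_j$, reset $\bar h_j$ to
$$
\bar h_j+3+\lceil n_jQ\rceil,\qquad Q=\Lambda_{n_j}\Big(1+\frac{1+\|\eta_j\|}{\rho}\Big).\tag{11}
$$

- **Rule 3 (transmission).** If $|\bar u-\kappa_r|=\rho$, or if $n_r$ has just increased, the present time is $t_{k+1}$. Send $(\kappa_r,n_r)$ to the actuator.

The actuator generates $\eta_r$ and $u$ from these messages alone. The sensor runs a copy of $\eta_r$ to evaluate (11).

For the rest of the section, Assumptions 1 and 3–6 hold, $v$ is bounded, and $\mu$ is bounded, piecewise continuous and right-continuous. Between applications of the rules, the closed loop is a locally Lipschitz differential equation on the open set $\{|s_j|<\rho,\ j\le r\}$. Once the rules have been processed at an instant, their conditions fail for a positive time. Hence there is a unique maximal solution on an interval $[0,T)$, with finitely many applications on each compact subinterval. We do not yet know that $T=\infty$.

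Put $s_{r+1}=\bar u-\kappa_r$ and $\hat x_j=x_j-s_j$. Then

$$
\hat x_1=c(v),\qquad \hat x_{j+1}=\Gamma_{n_j}\eta_j+\kappa_j .\tag{12}
$$

The signals $\hat x_1,\dots,\hat x_{r+1}$, $\kappa_1,\dots,\kappa_r$ and $s_1,\dots,s_r$ never jump and are locally absolutely continuous. On $[0,T)$ we have $\rho\le\max\{\rho_0,\gamma\sup|\mu|\}$ and

$$
|s_j|\le\rho\ \ (j\le r+1),\qquad \gamma|\mu|\le5\rho,\qquad \rho(\tau)\le e^{t-\tau}\rho(t)\ \ (\tau\le t).\tag{13}
$$

For $m\ge2$ we also have

$$
|h_j|\le m\text{ on }[0,t]\quad\Longrightarrow\quad|\chi_j|\le m\rho/2\text{ on }[0,t].\tag{14}
$$

Indeed, the conclusion holds initially, and $|\chi_j|/\rho$ does not increase along the flow because $\lambda\le1$. A dilation does not increase $\rho|h_j|$. It therefore gives $|\chi_j^+|\le|\chi_j^-|+2m\rho^-\le5m\rho^-/2\le m\rho^+/2$.

We write $g=O(\psi)$ if $\|g\|\le C\psi$ almost everywhere on $[0,T)$, where $C$ may depend on the solution. A *weight* is a positive bounded function $\psi$ with $\rho=O(\psi)$ and $\psi(\tau)\le e^{t-\tau}\psi(t)$ for $\tau\le t$. Both $\rho$ and $1$ are weights. From now on, bold functions and the $\theta_j$ are evaluated at $v(t)$. For $1\le j\le r+1$, consider the property

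$$
\mathcal P_j(\psi):\qquad z-\mathbf z=O(\psi),\qquad x_l-\mathbf x_l=O(\psi)\ \ (l\le j),\qquad \dot{\hat x}_j-D\mathbf x_j=O(\psi).
$$

By (12) and (13), $\mathcal P_1(\psi)$ holds as soon as $z-\mathbf z=O(\psi)$. The next three lemmas carry the property from one level to the next. The first reduces a level to a scalar equation.

**Lemma 4.2.** *Let $j\le r$, and suppose $\mathcal P_j(\psi)$ holds for a weight $\psi$. Then $\beta=b_j(z,x_1,\dots,x_j)$ is bounded, has constant sign, and satisfies $|\beta|\ge\underline\beta>0$. Moreover, there is a locally absolutely continuous function $Y$ such that*

$$
\dot s_j=\beta\,(x_{j+1}-\mathbf x_{j+1})+O(\psi),\qquad Y=O(\psi),\qquad\dot Y=x_{j+1}-\mathbf x_{j+1}+O(\psi).\tag{15}
$$

*Proof.* The signals $z,x_1,\dots,x_j$ are bounded, so the claims about $\beta$ follow from Assumption 3. Let $f_j^*,b_j^*$ be the values of $f_j,b_j$ at $(\mathbf z,\mathbf x_1,\dots,\mathbf x_j)$. Assumption 4 gives

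$$
\dot s_j=\beta(x_{j+1}-\mathbf x_{j+1})+(f_j-f_j^*)+(\beta-b_j^*)\mathbf x_{j+1}-(\dot{\hat x}_j-D\mathbf x_j).
$$

The last three terms are $O(\psi)$, by $\mathcal P_j(\psi)$ and Lipschitz continuity on bounded sets. Next, define

$$
Y(t)=\int_0^{s_j(t)}G(t,a)\,da,\qquad G(t,a)=\frac1{b_j(z,x_1,\dots,x_{j-1},\hat x_j+a)} .
$$

The signals $z,x_1,\dots,x_{j-1},\hat x_j$ and their derivatives are bounded. Hence $G$ and $\partial G/\partial t$ are bounded for $|a|\le\sup\rho$. It follows that $Y=O(\rho)$ and $\dot Y=\dot s_j/\beta+O(\rho)$. ∎

**Lemma 4.3.** *If $j\le r$ and $\mathcal P_j(\rho)$ holds, then Rule 2 is applied at level $j$ only finitely often on $[0,T)$.*

*Proof.* Suppose that Rule 2 sets $n_j=n\ge n^*$ at time $\tau$, with the value $Q$ in (11), and is next applied at this level at $\tau'<T$. We derive a contradiction for large $n$. The constants below do not depend on $n$ or $\tau$.

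Pad $\theta_j$ to dimension $2n+1$. By (7), (13) and (15),

$$
\dot\theta_j=M_n\theta_j+N_n\mathbf x_{j+1}+\delta_1,\qquad \dot Y=x_{j+1}-\mathbf x_{j+1}+\delta_2,
$$

where $\|\theta_j\|\le C$ and $\|\delta_1\|+|\delta_2|+|Y|\le C\rho$. On $[\tau,\tau')$, the vector $\xi=\eta_j-\theta_j-N_nY$ satisfies

$$
\dot\xi=M_n\xi+M_nN_nY-\delta_1-N_n\delta_2 ,
$$

and $\|\xi(\tau)\|\le\|\eta_j(\tau)\|+C+C\|N_n\|\rho(\tau)$. From (13),

$$
e^{-2(t-\tau)}\le\frac{\rho(t)}{\rho(\tau)},\qquad \int_\tau^te^{-2(t-s)}\rho(s)\,ds\le\rho(t).
$$

Variation of constants and the definition of $Q$ now give

$$
|\Gamma_n(\eta_j-\theta_j)|\le\|\Gamma_n\|\big(\|\xi\|+\|N_n\||Y|\big)\le CQ\rho\quad\text{on }[\tau,\tau').
$$

By (12), $x_{j+1}-\mathbf x_{j+1}=\Gamma_n(\eta_j-\theta_j)+\kappa_j+s_{j+1}$. Since $Q\ge1$, the normalized error $\sigma=s_j/\rho$ satisfies, between dilations,

$$
\dot\sigma=\beta\big(h_j\cos(\pi h_j)+\chi_j/\rho\big)+R,\qquad |R|\le C_1Q.\tag{16}
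$$

Let $\bar h^-$ and $\bar h^+$ be the values of $\bar h_j$ before and after $\tau$. Choose $m\in\{\bar h^+-2,\bar h^+-1\}$ so that $(-1)^m\beta<0$. By (11), $\bar h^-<m<\bar h^+$ and $m\ge nQ$.

The function $|h_j|=|\sigma|/(1-|\sigma|)$ is at most $\bar h^-$ on $[0,\tau]$, jumps only downward, and reaches $\bar h^+$ at $\tau'$. So there is a first time $t^*\in(\tau,\tau']$ at which its left limit equals $m$. Before $t^*$ we have $|h_j|<m$, and hence $|\chi_j|\le m\rho/2$ by (14). On a small left neighborhood of $t^*$ that contains no dilation, (16) gives

$$
\frac{d|\sigma|}{dt}\le-\tfrac34|\beta|m+\tfrac12|\beta|m+C_1Q\le Q\big(C_1-\underline\beta n/4\big).
$$

For $n>4C_1/\underline\beta$, the function $|h_j|$ is thus strictly decreasing there. It cannot then approach $m$ from below. ∎

The enlargement may stop at an order smaller than $n^*$. The next lemma shows that this does no harm.

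**Lemma 4.4.** *Let $j\le r$. Suppose that $\mathcal P_j(\psi)$ holds for a weight $\psi$, and that Rule 2 is applied at level $j$ only finitely often. Then $\eta_j$ is bounded, $\chi_j$ and $\kappa_j$ are $O(\rho)$, $\dot\kappa_j=O(\psi)$, and $\mathcal P_{j+1}(\psi)$ holds.*

*Proof.* Since $|h_j|$ is bounded by the final value of $\bar h_j$, (14) shows that $\chi_j$ and $\kappa_j$ are $O(\rho)$. Let $n_j=n$ be constant on $[\tau,T)$. It suffices to work on that interval, because on $[0,\tau]$ all signals involved are bounded and $\psi$ is bounded away from zero. Put

$$
\zeta=\operatorname{col}(\eta_j,\theta_j),\qquad S=\operatorname{diag}(S_n,S_{n^*}),\qquad H=[\,\Gamma_n\ \ {-\Gamma_{n^*}}\,].
$$

We have $\dot\eta_j=S_n\eta_j+N_n(\kappa_j+s_{j+1})$. Together with (7) and (15), this gives

$$
\dot\zeta=S\zeta+O(\rho),\qquad x_{j+1}-\mathbf x_{j+1}=H\zeta+O(\rho),\qquad\dot Y=H\zeta+O(\psi).\tag{17}
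$$

Let $t\in[\tau+1,T)$. By the first relation, $\|\zeta(t+s)-e^{Ss}\zeta(t)\|\le C\psi(t)$ for $s\in[-1,0]$. Integrating the third relation and using $Y=O(\psi)$, we obtain

$$
\sup_{0\le a\le1}\Big|\int_{-a}^0He^{Ss}\zeta(t)\,ds\Big|\le C\psi(t).
$$

The left side defines a norm on the finite-dimensional space of functions $s\mapsto He^{Ss}\zeta$. The value and the derivative at $s=0$ are linear functionals on this space. Therefore

$$
H\zeta=O(\psi),\qquad HS\zeta=O(\psi).\tag{18}
$$

These bounds also hold on $[\tau,\min\{\tau+1,T\})$, where $\zeta$ is bounded by (17) and $\psi$ is bounded away from zero.

It follows that $x_{j+1}-\mathbf x_{j+1}=O(\psi)$, and then $\dot s_j=O(\psi)$ by (15). Since $M_n$ is Hurwitz and $x_{j+1}$ is bounded, $\eta_j$ is bounded.

We can write $\kappa_j=\rho\varphi(\sigma)+\chi_j$, where $\varphi\in C^1(-1,1)$ and $\sigma=s_j/\rho$ stays in a compact subset of $(-1,1)$. Hence, almost everywhere,

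$$
\dot\kappa_j=\dot\rho\,\varphi(\sigma)+\varphi'(\sigma)(\dot s_j-\sigma\dot\rho)-\chi_j=O(\psi).
$$

Finally, (12) and (18) give

$$
\dot{\hat x}_{j+1}-D\mathbf x_{j+1}=HS\zeta+\Gamma_nN_n(\kappa_j+s_{j+1})+\dot\kappa_j=O(\psi).
$$

This proves $\mathcal P_{j+1}(\psi)$. ∎

We can now state the main result of this section.

**Theorem 4.1.** *Let Assumptions 1 and 3–6 hold. Suppose that $\mu$ is bounded, piecewise continuous and right-continuous, and that $v$ is bounded. For every initial plant state, the controller (8)–(11) with Rules 1–3 has the following properties.*

*(i) The solution exists on $[0,\infty)$. All plant and controller states and the input are bounded, and Rule 2 is applied finitely often.*

*(ii) The solution-dependent number $\ell_*=\inf_t\ell(t)$ is positive, and $t_{k+1}-t_k\ge\ell_*$ for all $k$.*

*(iii) With $E(t,\tau)=\exp\big(-\int_\tau^t\max\{\lambda_0(s),\ell_*\}\,ds\big)$,*

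$$
|e(t)|\le\max\Big\{\rho_0E(t,0),\ \gamma\sup_{0\le\tau\le t}E(t,\tau)|\mu(\tau)|\Big\}.\tag{19}
$$

*(iv) If $\mu$ decays exponentially, then so do $e$, $\bar u$, $z-\mathbf z$, and $x_j-\mathbf x_j$ for $j\le r+1$.*

*In particular, Problem 2 is solved.*

*Proof.* We first estimate the zero dynamics on $[0,T)$. Apply Assumption 6 with a compact set containing $0$ and the range of $v$. The signal $x_1=c(v)+s_1$ is bounded. Since $f_0(\mathbf z(0),c(0))=0$, the difference $\tilde z=z-\mathbf z(0)$ satisfies $\dot{\tilde z}=\bar f_0(\tilde z,x_1-c(0),0)$. By Assumption 6, $z$ is bounded.

Thus $z_0=z-\mathbf z(v)$ is bounded, and

$$
\dot z_0=\bar f_0(z_0,e,v)-\frac{\partial\mathbf z}{\partial v}B\mu .
$$

On bounded sets, $\alpha_0$ has a positive quadratic lower bound and $\sigma_0$ has a quadratic upper bound. By (13) and Young's inequality, there is $\varepsilon>0$ with

$$
\dot V_0\le-4\varepsilon V_0+C\rho^2 .\tag{20}
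$$

Next suppose, for a contradiction, that $T<\infty$ or $\inf_{[0,T)}\ell=0$. We claim that $z_0=O(\rho)$. If $T<\infty$, this follows from $\rho\ge\rho_0e^{-T}$. Otherwise $\ell(t)\to0$, so eventually $\lambda\le\varepsilon$. From then on, $W=V_0/\rho^2$ satisfies $\dot W\le-2\varepsilon W+C$ and does not increase at dilations. Hence $W$ is bounded, and the claim follows.

Therefore $\mathcal P_1(\rho)$ holds. Apply Lemmas 4.3 and 4.4 successively for $j=1,\dots,r$. They show that Rule 2 is applied finitely often, all states are bounded, and $|\dot\kappa_r|\le C_2\rho$ for some $C_2>0$. If the transmission at $t_{k+1}$ is caused by $|\bar u-\kappa_r|=\rho$, then (13) gives

$$
\rho(t_{k+1})\le C_2\int_{t_k}^{t_{k+1}}\rho(s)\,ds\le C_2\big(e^{t_{k+1}-t_k}-1\big)\rho(t_{k+1}).
$$

Thus $t_{k+1}-t_k\ge\ln(1+1/C_2)$. Only finitely many transmissions have the other cause, and each of them ends an interval of positive length. Consequently $\inf_{[0,T)}\ell>0$.

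This leaves the case $T<\infty$, in which Rules 2 and 3 are now known to be applied finitely often. So is Rule 1, because $\rho$ is bounded and $\rho\ge5^k\rho_0e^{-T}$ after $k$ dilations. The states are bounded, and $\rho-|s_j|\ge\rho/(1+\bar h_j)$ is bounded away from zero. The solution therefore has a limit at $T$ inside the domain of the differential equation and can be continued. This contradicts maximality.

We have shown that $T=\infty$ and $\ell_*>0$. The definition of $\ell$ gives (ii) and $n_j\le1/\ell_*$. Since $z$ is bounded, $\mathcal P_1(1)$ holds. Lemma 4.4 with $\psi=1$, applied for $j=1,\dots,r$, proves (i).

Between dilations, $\rho$ decays at a rate of at least $\max\{\lambda_0,\ell_*\}$. A dilation at time $\tau$ sets it to $\gamma|\mu(\tau)|$. Hence $\rho$ is bounded by the right side of (19), and (iii) follows from $|e|\le\rho$.

Finally, if $\mu$ decays exponentially, then $\rho=O(e^{-\delta t})$ for some $0<\delta\le\min\{1,\varepsilon\}$. So $\psi=e^{-\delta t}$ is a weight, and (20) gives $\mathcal P_1(\psi)$. Lemma 4.4 yields $\mathcal P_{r+1}(\psi)$ and $\bar u=\kappa_r+s_{r+1}=O(\rho)$. This proves (iv). ∎

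**Remark 4.1.** Replacing $\ell_*$ by zero in (19) gives a transient bound that does not involve the plant dynamics. For example, $\lambda_0(t)=1/(1+t)$ and $\mu=0$ give $|e(t)|\le\rho_0/(1+t)$ for every admissible plant. There is no such a priori bound on the input, which can be large during transients. The analysis also relies on exact measurements and instantaneous transmission, as does that of [1].

## V. Examples

The examples are analytical. The first illustrates the scope of the result, the second concerns the trigger of [1], and the last two show limits on what can be prescribed.

**Example 1 (polynomial agents of unknown degree).** Take $A=J$, $B=[0\ \ 1]^{\rm T}$, $c(v)=[1\ \ 0]v$ and $\omega_l=l$. Let $f_0=Fz+g(x_1)$ with $F$ Hurwitz. Let $g,f_1,\dots,f_r$ be arbitrary polynomials and $b_1,\dots,b_r$ arbitrary nonzero constants. Then

$$
\mathbf z(v)=\int_{-\infty}^0e^{-Fs}g(c(e^{As}v))\,ds
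$$

is a polynomial, and the regulator equations determine polynomials $\mathbf x_2,\dots,\mathbf x_{r+1}$. The monomials up to a sufficiently high degree form the generators in Assumption 5. A Lyapunov equation for $F$ gives Assumption 6.

Hence one controller for each relative degree handles all these agents, whatever their degrees, coefficients and signs. The family contains the numerical example of [1]. Its steady states contain arbitrarily high harmonics, so no fixed finite-dimensional linear generator covers it.

**Example 2 (accumulation of events under the earlier trigger).** Take $\dot x=u$, $A=0$, $B=1$, $c(v)=v$ and $v=\mu=0$. In the design of [1], one may use

$$
u=\bar u+\eta,\qquad\dot\eta=-\eta+u,\qquad\kappa(e)=-ae,\quad a>0 .
$$

The loop without sampling is linear with characteristic polynomial $s^2+as+a$. It therefore has the stability properties that [1, Theorem IV.1] requires.

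The trigger in that theorem fires when $|\varpi|=\sigma(a|\dot e|)$, where $\varpi=a(e(t)-e(t_k))$. The signal $d\kappa/dt$ contains the direct term $-a\varpi$, so the small-gain condition of [1] forces $a\sigma(s)<s$ for $s>0$.

Start with $e(0)>0$ and $\dot e(0)>0$. Between events, $\ddot e=-ae(t_k)$. An event must occur before $\dot e$ reaches zero, since at that moment we would have $\varpi>0=\sigma(0)$. At the event, $\dot e$ drops by $\varpi=\sigma(a\dot e)<\dot e$ and so stays positive. By induction there are infinitely many events, $e$ increases, and $0<\dot e(t)\le\dot e(0)-ae(0)t$. All these events precede the time $\dot e(0)/(ae(0))$.

Thus the stated conditions in [1, Theorem IV.1] do not exclude Zeno behavior. Theorem 4.1 applies to this plant and gives separated events.

**Example 3 (no plant-independent actuator dwell time).** Keep the reference of Example 2, and take $\dot x=wx^2+u$ with $x(0)=1$ and $w>0$ unknown. Until the first transmission after time zero, a controller that does not know $w$ applies the same locally integrable input to all these plants.

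Put $U(t)=\int_0^tu$ and choose $t^*>0$ with $|U|\le1/4$ on $[0,t^*]$. Before that transmission and before $t^*$, the function $X=x-U$ satisfies $X\ge1$ and $\dot X\ge wX^2/2$. If $w>2/t^*$, the solution escapes by time $2/w$ unless a transmission occurs first. The lower bound in Theorem 4.1(ii) must therefore depend on the plant.

**Example 4 (no plant-independent exponential rate).** With the same reference, take $\dot z=-az$ and $\dot x=z+u$, where $a>0$ and $z(0)\ne0$. Suppose that the actuator compensator is eventually a fixed one of the form (8), and that events are at least $\Delta$ apart.

On an event-free interval $[t,t+\Delta/2]$, the function $s\mapsto e(t+s)+z(t)e^{-as}/a$ lies in the span of $1,s,s^2$ and finitely many fixed sinusoids. The function $e^{-as}$ has positive distance from this span. Hence the supremum of $|e|$ on the interval is at least a fixed positive multiple of $|z(t)|$, and $e$ cannot decay faster than $e^{-at}$. Since $a$ is arbitrary, $\lambda_0$ cannot be replaced by a positive constant in Theorem 4.1.

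## VI. Conclusion

For minimum-phase lower triangular agents whose steady states have linear generators, event-triggered output synchronization over a rooted digraph requires knowledge of only the pattern and the relative degrees. The proposed controller converges exponentially from every initial state, settles at a finite dimension, and keeps both network and actuator events separated. Robustness to measurement noise and estimates that are uniform over compact sets of initial states are left open.

## References

[1] G. D. Khan, Z. Chen, and Y. Yan, "Event-triggered output synchronization of heterogeneous nonlinear multi-agents," arXiv:1908.07803, 2019.

[2] L. Zhu, Z. Chen, and R. H. Middleton, "A general framework for robust output synchronization of heterogeneous nonlinear networked systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[3] B. Cheng and Z. Li, "Fully distributed event-triggered protocols for linear multi-agent networks," arXiv:1807.05326, 2018.

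[4] B. Cheng, Y. Lv, Z. Li, and Z. Duan, "Discrete communication and control updating in event-triggered consensus," arXiv:2210.17313, 2022.

[5] S. E. Tuna, "Conditions for synchronizability in arrays of coupled linear systems," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[6] A. Ilchmann and S. Townley, "Adaptive sampling control of high-gain stabilizable systems," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[7] W. Liu and J. Huang, "Cooperative global robust output regulation for a class of nonlinear multi-agent systems by distributed event-triggered control," arXiv:1707.08421, 2017.

[8] W. Liu and J. Huang, "Global robust practical output regulation for nonlinear systems in output feedback form by output-based event-triggered control," arXiv:1803.01694, 2018.

[9] L. Zhu, Z. Chen, D. J. Hill, and S. Du, "Event-triggered controllers based on the supremum norm of sampling-induced error," arXiv:1806.05464.

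[10] Y. Qian and L. Liu, "Event-triggered robust cooperative output regulation for a class of linear multi-agent systems with an unknown exosystem," preprint, 2024.

[11] M. Guo, D. Xu, and L. Liu, "A result on output regulation of lower triangular systems with unknown high-frequency gain sign," *Int. J. Robust Nonlinear Control*, vol. 27, pp. 4903–4918, 2017.

[12] S. Wang, M. Guay, and R. D. Braatz, "Nonadaptive learning in robust nonlinear output regulation," arXiv:2608.17262, 2026.

[13] C. Peng and J. Huang, "Cooperative output regulation for a class of uncertain nonlinear multi-agent systems with prescribed performance," arXiv:2612.20939, 2026.

[14] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, pp. 471–493, 2002.

[15] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, 2014.

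[16] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control of nonlinear systems," *Math. Control Signals Syst.*, vol. 33, pp. 151–194, 2021.

[17] J. Schaa and T. Berger, "Event-triggered funnel control for output reference tracking of unknown nonlinear systems," arXiv:2610.22153, 2026.

[18] J. G. Lee and S. Trenn, "Asymptotic tracking via funnel control," in *Proc. 58th IEEE Conf. Decision and Control*, 2019.

[19] A. Ilchmann and E. P. Ryan, "Asymptotic tracking with prescribed transient behaviour for linear systems," *Int. J. Control*, vol. 79, pp. 910–917, 2006.

[20] T. Berger, C. M. Hackl, and S. Trenn, "Asymptotic tracking by funnel control with internal models," arXiv:2310.15544, 2023.

[21] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Syst. Control Lett.*, vol. 3, 1983.

[22] Z. Chen and J. Huang, *Stabilization and Regulation of Nonlinear Systems: A Robust and Adaptive Approach*. Springer, 2015.

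[23] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

[24] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[25] G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson, "Event-based broadcasting for multi-agent average consensus," *Automatica*, vol. 49, 2013.

[26] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[27] R. Marino and G. L. Santosuosso, "Regulation of linear systems with unknown exosystems of uncertain order," *IEEE Trans. Autom. Control*, vol. 52, 2007.
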